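# Optimal Frequency Control on Unknown Lossless Networks: A Converse Energy-Function Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned frequency controllers are commonly made stable by confining them to a class that has an energy function. For distributed averaging-based integral (DAI) control, this also confines the costs to those with scaled gradients. We ask whether these restrictions are necessary when one controller must work on every lossless network, with any number of uncontrolled buses. We consider finite-dimensional, locally Lipschitz controllers without direct feedthrough, which may couple many buses and contain integrators. Every regular cycle on which such a controller releases net energy is approximated by a self-sustained oscillation of some network with arbitrarily small line angles. Under a controllability assumption, the absence of these oscillations is therefore equivalent to the existence of an energy function. For smooth oscillation-free controllers of any order with one integrator and otherwise stable dynamics, we determine the slow dynamics up to one scalar function. In this class, a dispatch curve of affine dimension $d$ requires $d-1$ phase-angle signals, and this many suffice under a known bound on the angle spread. In particular, frequency feedback alone forces scaled cost gradients, up to a shift. Finally, DAI with a second integrator per bus and a slope-bounded monotone policy attains optimal dispatch for strongly convex costs with bounded, Lipschitz curvature, provided that angle excursions obey a known bound. The oscillating networks can be very large, and their oscillations need not be attracting.

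**Index Terms:** Converse theorems, economic dispatch, frequency control, Lyapunov stability, passivity.

## I. Introduction

Frequency control must remove a power imbalance that it cannot measure, and it should divide the correction among generators at the least cost. As conventional plants give way to inverter-based resources, the inertia and damping seen by a controller become uncertain. This makes it attractive to design controllers whose guarantees do not depend on the network.

Two families of designs address this problem. Primal-dual controllers [2], including learned versions [3], admit general convex costs but need estimates of loads or system parameters. Consensus-based controllers, such as distributed averaging-based integral (DAI) control [4], need only frequency measurements. Their network-independent guarantees, however, cover special costs: quadratic ones in [4], and scaled copies of one function for the related scheme in [5]. General convex costs are treated in [6] under a time-scale separation that depends on the network.

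Jiang, Cui, Zhang, and Cortés [1] brought reinforcement learning (RL) into the second family. Their RL-DAI controller has an energy function for every monotone neural policy, provided that the cost gradients agree up to scaling. They ask whether a larger class of costs is possible. Later neural designs [7] also rely on energy functions, as do the dissipativity conditions of [8]. All of these conditions are sufficient. They leave open whether a richer architecture could give up the energy function, or the cost restriction, and still be safe.

Converse passivity theorems do not settle this question. They cover linear time-invariant systems [9] and certain linear time-varying maps [10], or they tailor an abstract passive environment to a given nonlinear system [11]. A power network is a far narrower environment, made only of inertias, linear dampers, constant loads, and sinusoidal couplings.

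We show that these elements are enough to expose a lack of passivity, and we derive the consequences for economic dispatch. Throughout, networks are lossless and may contain uncontrolled buses, and controllers have no direct feedthrough from frequency to power.

- A regular cycle with an energy surplus yields a self-sustained oscillation on some network with arbitrarily small line angles (Theorem 1). The controller may couple several buses, and it need not be stable or forget its initial state.
- Under a controllability assumption, a controller avoids these oscillations if and only if it has an energy function of the additive form used in [1] (Theorem 2).
- For smooth controllers with one integrator and otherwise stable dynamics, a dispatch curve of affine dimension $d$ requires $d-1$ angle signals (Theorem 3). This number is attained under a known bound on the angle spread (Theorem 4). Without angle signals, no controller in this class can relax the cost condition of [1], except by a shift.
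- A second integrator per bus extends DAI to strongly convex costs with bounded, Lipschitz curvature, under bounds on the policy slope and the angle excursions (Theorem 5).

Section II states the problem. Section III proves that energy functions are necessary, and Section IV treats general costs. Section V works through an example, and Section VI concludes.

## II. Modelling Approach and Problem Statement

### A. Power System Model

A *network* is a finite connected graph with buses $\mathcal N$ and line coefficients $B_{jk}=B_{kj}>0$. With frequency deviations in rad/s, it obeys

$$\dot\theta_j=\omega_j,\qquad m_j\dot\omega_j=-\alpha_j\omega_j-\sum_k B_{jk}\sin(\theta_j-\theta_k)+p_j+u_j. \tag{1}$$

The sum runs over the neighbors of $j$. The damping $\alpha_j$ is positive and the injection $p_j$ is constant. Generator buses have $m_j>0$ and load buses have $m_j=0$. The *demand* is $P=-\sum_jp_j$, and a *line angle* is the angle difference across a line.

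The controller acts on the buses $\mathcal C=\{1,\dots,n\}$, and $u_j=0$ elsewhere. The unsubscripted vectors $\theta,\omega,u\in\mathbb R^n$ refer to these buses. We write $\mathbf 1$ for the all-ones vector, $\Pi=I-\mathbf 1\mathbf 1^T/n$, and $\delta=\Pi\theta$.

Fix numbers $m_i\ge0$ and $\underline\alpha_i\ge0$ for $i\in\mathcal C$. A network is *admissible* if its controlled buses have these inertias and have $\alpha_i>\underline\alpha_i$. Put $A=\operatorname{diag}(\alpha_i)_{i\in\mathcal C}$ and $\underline A=\operatorname{diag}(\underline\alpha_i)_{i\in\mathcal C}$.

**Remark 1 (Model assumptions).** Equation (1) is the model of [1], except that we allow uncontrolled buses. Our necessity results depend on them. The designer may know $m_i$ and $\underline\alpha_i$ at the controlled buses, but knows nothing about the remaining network.

### B. Controllers and Dispatch

We consider controllers

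$$\dot\delta=\Pi\omega,\qquad \dot x=f(x,\delta,\omega),\qquad u=h(x,\delta), \tag{2}$$

where $f$ and $h$ are locally Lipschitz and $z=(\delta,x)$ lies in an open set $\mathcal Z\subset\mathbf 1^\perp\times\mathbb R^r$. The state $x$ may include integrators, communication variables, recurrent neural states, and actuator dynamics. Linear droop is part of $\alpha_i$. A *rest state* is a point of $\mathcal Z$ where $f(x,\delta,0)=0$. The following assumption holds throughout.

**Assumption 1 (Dispatch curve).** There are an open interval $\mathcal I$ and a continuous map $u^*:\mathcal I\to\mathbb R^n$ with $\mathbf 1^Tu^*(P)=P$. Each $u^*(P)$ is the output at some rest state.

The main example is the economic dispatch for strictly convex, differentiable costs $C_i$, at which all marginal costs $C_i'(u_i^*(P))$ are equal. RL-DAI [1] implements it through

$$\dot s=-\omega-\operatorname{diag}(\zeta_i)L_Q\nabla C(u),\qquad u_i=\Gamma_i(s_i). \tag{3}$$

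Here $C(u)=\sum_iC_i(u_i)$, the policies $\Gamma_i$ are Lipschitz and strictly increasing, and $L_Q$ is the Laplacian of a connected undirected communication graph with weights $Q_{ij}$. The analysis in [1] requires a strictly convex $C_o$ and constants $\zeta_i>0$ such that

$$C_i'(u_i)=C_o'(\zeta_iu_i). \tag{4}$$

### C. Design Requirement

We use a deliberately weak requirement, since this strengthens the necessity results.

**Definition 1 (Oscillation-free control).** A network has an *$\varepsilon$-oscillation* if both of the following hold:

- Its demand $P$ lies in $\mathcal I$, and the power flow equations for $u^*(P)$ have a solution with all line angles in $(-\varepsilon,\varepsilon)$.
- The closed loop (1)–(2) has a solution in which $x$, all frequencies, and all angle differences are periodic, $\omega$ is not constant, and all line angles stay in $(-\varepsilon,\varepsilon)$.

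A controller is *oscillation-free* if, for some $\varepsilon>0$, no admissible network has an $\varepsilon$-oscillation.

Thus a controller is never faulted for an infeasible dispatch or for a loss of synchronism. Our goal is to identify the oscillation-free controllers and the dispatch curves that they can implement.

## III. Necessity of Energy Functions

We first turn an energy surplus into an oscillation, and then deduce the converse theorem.

### A. Realization of Active Cycles

A bounded measurable input $\omega$ on $[0,T]$ is *balanced* if its mean is $\bar\omega\mathbf 1$ for a scalar $\bar\omega$. A *cycle* is a trajectory of (2) under a bounded input with $z(T)=z(0)$. Its input is necessarily balanced. Its *surplus* and *mean power* are

$$w=\int_0^T(u-A\omega)^T(\omega-\bar\omega\mathbf 1)\,dt,\qquad \bar P=\frac1T\int_0^T\mathbf 1^T(u-A\omega)\,dt. \tag{5}$$

A cycle is *regular* if small errors in closing it can be corrected. Precisely, for $c$ near $0\in\mathbb R^r$ there must be initial states $(\delta(0),x_c)$ and uniformly bounded balanced inputs $\omega_c$ that give $x(T)-x(0)=c$. They must reduce to the cycle at $c=0$ and depend continuously on $c$, with inputs measured in $L^1$.

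**Theorem 1 (Realization).** *Let $\alpha_1,\dots,\alpha_n>0$, and suppose that (2) has a regular cycle with $w>0$ and $\bar P\in\mathcal I$. Then, for every $\varepsilon>0$, some network with the given $m_i,\alpha_i$ at its controlled buses has an $\varepsilon$-oscillation of period $T$. Its frequency vector $\omega$ is within $\varepsilon$ of the input of the cycle in $L^1$.*

The network consists of heavy machines that swing almost sinusoidally and are joined to the controlled buses by long feeders. The feeders act as a hidden layer with sine activations, which can produce the required waveform. The surplus of the controller then pays for the damping of the machines.

Two earlier ideas are related. Lossless systems with an energy reserve imitate active ones over finite horizons in [12]. Approximation by translates of a periodic activation is classical [13].

We need two lemmas, in which "periodic" means $2\pi$-periodic. A *chain* is a path of lines with a common coefficient $B$, whose interior buses are load buses with damping $\eta B$. With no interior injections, the angles along a chain of $N$ lines satisfy

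$$\eta\dot y_j=\sin(y_{j+1}-y_j)-\sin(y_j-y_{j-1}),\qquad 0<j<N. \tag{6}$$

**Lemma 1 (Lightly damped chains).** *Let $\varepsilon\le1$ and $N\eta V'<\varepsilon/4$. Let $y_0,y_N$ be periodic $C^1$ functions with $|\dot y_0|,|\dot y_N|\le V'$ and $|y_N-y_0|\le N\varepsilon/2$. Then (6) has a periodic solution, continuous in $(y_0,y_N)$ in the uniform norm, such that*

$$|\dot y_j|\le V',\qquad |y_j-y_{j-1}|<\varepsilon,\qquad \Big|\sin(y_j-y_{j-1})-\sin\frac{y_N-y_0}{N}\Big|\le N\eta V'.$$

*Proof.* See Appendix A.

**Lemma 2 (Tuned machines).** *Fix $L\ge3$ and $a_0,G>0$, and put $\chi_l=2\pi l/L$. Let $K$ be sufficiently large. For every continuous periodic $g=(g_1,\dots,g_L)$ with $\|g\|_\infty\le G$, there are $M_l>0$, $K_{lk}=K_{kl}\in[K/2,2K]$, and $\alpha_0\in\mathbb R$ such that*

$$M_l\ddot\psi_l+\alpha_0\dot\psi_l+\sum_kK_{lk}(\psi_l-\psi_k)=g_l-\langle g_l\rangle \tag{7}$$

*has a periodic solution $\psi_l=a_0(1+\cos(t-\chi_l))+\tilde\psi_l$. Here $\langle\cdot\rangle$ denotes the mean. The remainder $\tilde\psi$ has no harmonics of order $0,\pm1$, and $\|\tilde\psi\|_{C^1}=O(1/K)$ uniformly in $g$. The parameters and $\tilde\psi\in C^1$ depend continuously on $g$.*

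*Proof.* See Appendix B.

*Proof of Theorem 1.* Rescale time so that $T=2\pi$. This changes $m_i,\alpha_i,f$, but not $w$ or $\bar P$. Shrink $\varepsilon$ so that $\varepsilon\le1$ and $[\bar P-\varepsilon,\bar P+\varepsilon]\subset\mathcal I$. Vector norms in this proof are maximum norms. We choose constants in the order $\rho,\kappa,\Lambda,\nu,N,L,K,N',\eta$, uniformly for $|c|\le\rho$.

*Step 1: Tolerance of the controller.* Let $\bar\omega_c\mathbf 1$ be the mean of $\omega_c$. Put

$$\vartheta_c(t)=\delta(0)+\int_0^t(\omega_c-\bar\omega_c\mathbf 1)\,dt',\qquad V=1+\sup_c\|\dot\vartheta_c\|_\infty .$$

Consider any periodic $\vartheta$ with

$$\|\dot\vartheta\|_\infty\le V,\qquad \|\vartheta-\vartheta_c\|_\infty+\|\dot\vartheta-\dot\vartheta_c\|_{L^1}\le\kappa. \tag{8}$$

Drive the controller from $x_c$ with $\delta=\Pi\vartheta$ and $\omega=\dot\vartheta+\bar\omega_c\mathbf 1$, and let $E=x(2\pi)-x(0)$. By Gronwall's inequality, we can fix $\rho$ and then $\kappa$ so that the response stays in a fixed compact subset of $\mathcal Z$, the input satisfies $\|\omega-\omega_0\|_{L^1}\le\varepsilon$, and

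$$|c-E|\le\rho,\qquad \frac w2\le\int_0^{2\pi}(u-A\omega)^T\dot\vartheta\,dt\le2w,\qquad \big|\langle\mathbf 1^T(u-A\omega)\rangle-\bar P\big|\le\frac\varepsilon2. \tag{9}$$

These outputs are uniformly bounded and uniformly Lipschitz. Hence the *periodized output* $u(t)-\frac t{2\pi}(u(2\pi)-u(0))$ lies in a fixed set $\mathcal U$ of the form $\{u\text{ periodic}:\|u\|_\infty,\|\dot u\|_\infty\le\text{const}\}$. This set is compact and convex. Let $Y$ bound $\|\vartheta\|_\infty$ under (8).

*Step 2: Stiff tracking.* The family $\{\vartheta_c\}$ is compact in $W^{1,1}$. Its Fejér means $\hat\vartheta_c$ of one sufficiently high order therefore satisfy (8) with $V-1$ and $\kappa/2$ in place of $V$ and $\kappa$.

Let $D_i=m_i\partial_t^2+\alpha_i\partial_t+\Lambda$ act on periodic functions, and let $D=\operatorname{diag}(D_i)$. For $u\in\mathcal U$, the Cauchy–Schwarz inequality gives

$$\|D_i^{-1}u_i\|_{C^1}\le\text{const}\cdot\Big(\sum_{k\in\mathbb Z}|\Lambda-m_ik^2+\mathrm i\alpha_ik|^{-2}\Big)^{1/2}.$$

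The terms with $k\ne0$ are at most $(\alpha_ik)^{-2}$, so the sum tends to zero as $\Lambda\to\infty$. Also, $D^{-1}$ is bounded from $C^0$ to $C^1$ for each $\Lambda>0$. We can thus fix $\Lambda$ and then $\nu>0$ so that

$$\vartheta=\hat\vartheta_c+D^{-1}(u+v) \tag{10}$$

satisfies (8) whenever $u\in\mathcal U$ and $v$ is continuous and periodic with $\|v\|_\infty\le\nu$.

*Step 3: Feeders.* Put $a=\varepsilon/8$ and $\phi(t)=a(1+\cos t)$. The Jacobi–Anger expansion reads

$$\sin\phi(t)=J_0(a)\sin a+2\sum_{k\ge1}J_k(a)\sin(a+k\pi/2)\cos kt.$$

Every coefficient is nonzero because $0<a\le1/8$. Dividing Fourier coefficients gives real trigonometric polynomials $\beta_{i,c}$, continuous in $c$, with

$$\frac1{2\pi}\int_0^{2\pi}\beta_{i,c}(\chi)\sin\phi(t-\chi)\,d\chi=D_i\hat\vartheta_{c,i}(t).$$

Set

$$\Lambda'=\frac{\Lambda}{\langle\cos\phi\rangle},\qquad b_{il}=\frac{N\Lambda'+\beta_{i,c}(\chi_l)}L,\qquad p_i^0=-N\Lambda'\langle\sin\phi\rangle .$$

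For large $N$ and then large $L$, all $t$, and $|y|\le Y$,

$$\Big|p_i^0+\sum_{l=1}^Lb_{il}\sin\Big(\phi(t-\chi_l)-\frac yN\Big)+\Lambda y-D_i\hat\vartheta_{c,i}(t)\Big|\le\frac\nu2. \tag{11}$$

Indeed, the Riemann sum converges uniformly as $L\to\infty$. In that limit, Taylor expansion in $y/N$ shows that the expression is $O(1/N)$.

We also take $N$ large enough that, for every $L$ and every $P$ with $|P-\bar P|\le\varepsilon$,

$$b_{il}>0,\quad Y+1\le\frac{N\varepsilon}4,\quad \frac{2w|\bar\omega_c|}{\pi N^2a^2}\le\frac\varepsilon4,\quad \frac{|p_i^0+\alpha_i\bar\omega_c+u_i^*(P)|}{\sum_lb_{il}}\le\sin\frac\varepsilon2. \tag{12}$$

The last condition is attainable because the ratio tends to $\langle\sin\phi\rangle\le\sin(\varepsilon/4)$.

*Step 4: An exact periodic solution.* Let $G=1+\max_{l,c}\sum_ib_{il}$. Consider the closed convex set of tuples $(c,u,v,g)$ with $|c|\le\rho$, $u\in\mathcal U$, $\|v\|_\infty\le\nu$, and $\|g\|_\infty\le G$. Given a tuple, define $\vartheta$ by (10), and obtain $L$ machines from Lemma 2 with $a_0=Na$. Connect the buses as follows:

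- Join machine $l$ to controlled bus $i$ by a *feeder*, a chain of $N$ lines with coefficient $b_{il}$.
- Join machines $l\ne k$ by a *tie*, a chain of $N'$ lines with coefficient $N'K_{lk}$.

For large $K$ we have $\|\tilde\psi\|_{C^1}\le1$, so $|\psi_l-\vartheta_i|\le N\varepsilon/2$ by (12). For large $N'$ and then small $\eta$, Lemma 1 therefore applies to every chain with $V'=\max(V,Na+1)$.

Let $F_i$ and $F_l^{\mathrm m}$ be the resulting total line flows into controlled bus $i$ and machine $l$. Define a new tuple by letting $u^+$ be the periodized output of Step 1 and setting

$$c^+=c-E,\qquad v_i^+=p_i^0+F_i+\Lambda\vartheta_i-D_i\hat\vartheta_{c,i},\qquad g_l^+=F_l^{\mathrm m}+\sum_kK_{lk}(\psi_l-\psi_k).$$

Step 1 gives $|c^+|\le\rho$ and $u^+\in\mathcal U$. By Lemmas 1 and 2, $v_i^+$ differs by $O(1/K+\eta)$ from the expression in (11) at $y=\vartheta_i(t)$. Hence $\|v^+\|_\infty\le\nu$ for large $K$ and small $\eta$.

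The flow from tie $(l,k)$ into machine $l$ is $N'K_{lk}\sin((\psi_k-\psi_l)/N')+O(\eta)$. For large $N'$ and then small $\eta$, it is within $1/L$ of $K_{lk}(\psi_k-\psi_l)$. The feeders contribute at most $\sum_ib_{il}$ to $|F_l^{\mathrm m}|$. Hence $\|g^+\|_\infty\le G$.

The map is continuous. Its image is relatively compact, because the speed bound in Lemma 1 makes $v^+$ and $g^+$ uniformly Lipschitz. Schauder's theorem gives a fixed point.

At the fixed point $E=0$, so the controller response is periodic with output $u$. Equations (10) and (7) become

$$m_i\ddot\vartheta_i+\alpha_i\dot\vartheta_i=F_i+p_i^0+u_i,\qquad M_l\ddot\psi_l+\alpha_0\dot\psi_l=F_l^{\mathrm m}-\langle g_l\rangle .$$

Together with (6), these have the form (1).

*Step 5: The machine damping is positive.* Multiply each bus equation by the derivative of its angle, add, and integrate over a period. The inertial, line, and constant terms vanish. Thus

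$$\alpha_0\sum_l\int_0^{2\pi}\dot\psi_l^2\,dt+\text{(dissipation in the chains)}=\int_0^{2\pi}(u-A\omega)^T\dot\vartheta\,dt.$$

The chain dissipation is nonnegative, and is at most $w/4$ for small $\eta$. Also, $\int_0^{2\pi}\dot\psi_l^2\,dt\ge\pi N^2a^2$. By (9),

$$0<L\alpha_0\le\frac{2w}{\pi N^2a^2}. \tag{13}$$

Now add $\bar\omega_ct$ to every angle, and add $\bar\omega_c$ times the local damping to every injection. This yields an exact solution of (1)–(2) with line angles in $(-\varepsilon,\varepsilon)$. Its frequency vector is not constant, by (9).

Averaging the sum of the bus equations gives

$$P=\langle\mathbf 1^T(u-A\omega)\rangle-\bar\omega_cL\alpha_0+O(\eta).$$

Hence $|P-\bar P|\le\varepsilon$ for small $\eta$, by (9), (12), and (13).

*Step 6: The dispatch is feasible.* Let $\mathsf s$ equal $\sin$ on $[-1,1]$, continued affinely as a $C^1$ function, so that $1/2\le\mathsf s'\le1$. With $\mathsf s$ in place of $\sin$, the power flow equations for $u^*(P)$ have a solution. It minimizes a strongly convex potential modulo a common rotation.

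Flows run from higher to lower angles, so they contain no directed cycle. Each is therefore bounded by the sum of the absolute injections, which is bounded independently of $K$ and $N'$ for small $\eta$. It follows that tie line angles are $O(1/(KN'))$, and that the machine angles agree up to $O(1/K)$.

The line angles along one feeder agree up to $O(\eta)$. Hence all line angles on the feeders of bus $i$ agree up to $O(1/K+\eta)$. By the power balance at $i$ and (12), a weighted mean of their images under $\mathsf s$ has modulus at most $\sin(\varepsilon/2)$. For large $K$ and small $\eta$, all line angles thus lie in $(-\varepsilon,\varepsilon)$, where $\mathsf s=\sin$. ∎

### B. Converse Lyapunov Analysis

The next assumption lets us embed any cycle in a regular one.

**Assumption 2 (Controllability).** Any state of (2) can be steered to any other within $\mathcal Z$ by a bounded input. For some rest state $z_0$, the map $f$ is $C^1$ near $(z_0,0)$ and the linearization of (2) there is controllable.

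For $P\in\mathcal I$, define the supply rate

$$\sigma_P=\omega^T\underline A\,\omega-(u-u^*(P))^T\omega .$$

**Theorem 2 (Necessity and sufficiency of energy functions).** *Under Assumption 2, the following are equivalent.*

*(a) The controller is oscillation-free.*

*(b) For every $P\in\mathcal I$ there is a locally bounded $S_P:\mathcal Z\to\mathbb R$ such that every trajectory of (2) satisfies*

$$S_P(z(t_2))-S_P(z(t_1))\le\int_{t_1}^{t_2}\sigma_P\,dt,\qquad t_1\le t_2. \tag{14}$$

*(c) On every admissible network with demand $P\in\mathcal I$, every solution on $[0,\infty)$ with bounded angle differences, and with $z$ in a compact subset of $\mathcal Z$, satisfies $\omega_j\to0$ for all $j\in\mathcal N$ and $\mathbf 1^Tu\to P$.*

*The implications (b) ⇒ (c) ⇒ (a) hold without Assumption 2.*

*Proof.* *(b) ⇒ (c).* Set $u_j^*=\underline\alpha_j=0$ for $j\notin\mathcal C$, and define

$$W=\frac12\sum_jm_j\omega_j^2-\sum_{\{j,k\}}B_{jk}\cos(\theta_j-\theta_k)-\sum_j(p_j+u_j^*(P))\theta_j+S_P(z). \tag{15}$$

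The injections $p_j+u_j^*(P)$ sum to zero, so $W$ depends on angles only through their differences. Equations (1) and (14) give

$$W(t)-W(0)\le-\int_0^t\sum_j(\alpha_j-\underline\alpha_j)\omega_j^2\,dt' .$$

Along the solutions in (c), $u$ is bounded, and positive damping keeps the frequencies bounded. Thus $W$ is bounded and $\omega_j\in L^2$. The angles and $z$ are Lipschitz in time, and hence so are $u$, $\omega_j$, and $m_j\dot\omega_j$. Barbalat's lemma gives $\omega_j\to0$ and then $m_j\dot\omega_j\to0$. Summing (1) gives $\mathbf 1^Tu\to P$.

*(c) ⇒ (a).* A nonconstant periodic function does not converge.

*(a) ⇒ (b).* By the controllable linearization and the inverse function theorem, any $z$ near $z_0$ can be steered to any $z'$ near $z_0$ in unit time. The input can be chosen continuous in $(z,z')$ in the uniform norm, and zero at $(z_0,z_0)$.

We claim that $\oint\sigma_P\,dt\ge0$ on every cycle. Suppose that some cycle has a negative integral. Form a new cycle as follows:

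1. Go from $z_0$ to the given cycle and traverse it $k$ times.
2. Go to a rest state with output $u^*(P)$ and wait there for a time $\tau$.
3. Return to $z_0$ and wait for one unit of time.

The last wait makes the new cycle regular. For large $k$ it has $\oint\sigma_P\,dt<0$, independently of $\tau$. Fix such a $k$, and take $\alpha_i>\underline\alpha_i$ so close to $\underline\alpha_i$ that

$$w_0:=\oint\big[(u-u^*(P))^T\omega-\omega^TA\omega\big]dt>0.$$

Write $\oint\omega\,dt=\Delta\mathbf 1$. Neither $w_0$ nor $\Delta$ depends on $\tau$, and (5) gives $w=w_0+(P-\bar P)\Delta$. As $\tau\to\infty$, we have $\bar P\to P$. Theorem 1 then contradicts (a), which proves the claim.

We now use the required-supply construction [14], [15]. Let $S_P(z)$ be the infimum of $\int\sigma_P\,dt$ over trajectories from $z_0$ to $z$. Concatenation gives (14). By the claim, $S_P(z)\ge-\int\sigma_P\,dt$ for every trajectory from $z$ to $z_0$.

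It remains to bound $S_P$ near a given $\hat z$. An input that steers $\hat z$ to $z_0$ steers nearby states close to $z_0$, and a local correction completes the transfer with bounded supply. This gives a lower bound. Running an input from $z_0$ to $\hat z$ backward from nearby endpoints gives an upper bound in the same way. ∎

Condition (b) is the cyclic form of equilibrium-independent passivity [16], with credit for the guaranteed damping. We do not claim that $S_P$ is smooth or globally bounded below.

For RL-DAI under (4), the Bregman term in the Lyapunov function of [1] satisfies (14) with $\underline A=0$; see the computation in [1, Lemma 5 and Corollary 1]. Theorem 2 shows that every oscillation-free controller satisfying Assumption 2 has an energy function of the same additive form (15). Imposing (14) during training therefore excludes none of them.

## IV. Optimal Dispatch with General Costs

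We now determine which dispatch curves are attainable. Let $d$ be the dimension of the affine hull of $u^*(\mathcal I)$. Condition (4) gives $d=1$. If $u^*$ is smooth, then $\mathbf 1^Tu^{*\prime}=1$ and $\mathbf 1^Tu^{*\prime\prime}=0$, so

$$d-1=\dim\operatorname{span}\{u^{*\prime\prime}(P):P\in\mathcal I\}. \tag{16}$$

### A. Slow Dynamics of Oscillation-Free Controllers

This subsection does not use Assumption 2.

**Assumption 3 (One integrator).** The maps $f,h$ are smooth. There are a nonempty convex open set $\mathcal D\subset\mathbf 1^\perp$ and a smooth map $x^*$ on $\mathcal I\times\mathcal D$ such that $(\delta,x^*(P,\delta))$ is a rest state with output $u^*(P)$. At each of these states:

- The matrix $\partial_xf$ has a simple zero eigenvalue, and its other eigenvalues have negative real parts.
- The *integral gain* $\gamma=-\ell^T(\partial_\omega f)\mathbf 1$ is nonzero, where $\ell^T\partial_xf=0$ and $\ell^T\partial_Px^*=1$.

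There is no limit on the order or communication pattern of the controller. For instance, (3) satisfies the assumption for any $\zeta_i>0$ when the costs and policies are smooth with $C_i''>0$ and $\Gamma_i'>0$.

Define the *frequency weights* $e(P,\delta)$ by $\gamma e^T=-\ell^T(\partial_\omega f-\partial_\delta x^*\,\Pi)$, so that $\mathbf 1^Te=1$. To first order, the controller moves along its rest states according to $\dot P=-\gamma e^T\omega$.

The controller *uses $q$ angle signals* if $f,h,x^*$ depend on $\delta$ only through $\mu(\delta)\in\mathbb R^q$, with all maps smooth. Such a signal could come from phasor measurements or from a pure integrator of frequency differences.

**Theorem 3 (Rigidity).** *Under Assumption 3, an oscillation-free controller satisfies*

$$e(P,\delta)=u^{*\prime}(P),\qquad \frac1{\gamma(P,\delta)}=R(P)+u^{*\prime\prime}(P)^T\delta \tag{17}$$

*on $\mathcal I\times\mathcal D$, for some scalar function $R$. If it uses $q$ angle signals, then $q\ge d-1$. This holds for all values of $m_i$ and $\underline\alpha_i$.*

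The proof tests the controller on slow cycles, for which damping losses vanish. Define the one-form $\xi=dP/\gamma+e^Td\delta$ on $\mathcal I\times\mathcal D$.

**Lemma 3 (Slow cycles).** *Let Assumption 3 hold and fix $A$. Let $(P_0,\delta_0)$ be a smooth loop of period one in a sufficiently small neighborhood of any given point of $\mathcal I\times\mathcal D$, and let $\hat P$ be the mean of $P_0$. Then there is a sequence of regular cycles with $\bar P\to\hat P$ and*

$$w\to\oint\big[u^*(P)^Td\delta-(P-\hat P)\,\xi\big]. \tag{18}$$

*Proof.* See Appendix C.

*Proof of Theorem 3.* Fix $\alpha_i>\underline\alpha_i$. By Theorem 1, the integral in (18) cannot be positive. Reversing the loop changes its sign, so it is zero.

If $P_0$ is not constant, we can change $\hat P$ by reparametrizing the loop, without changing any line integral. Therefore

$$\oint\xi=0,\qquad \oint\big[u^*(P)^Td\delta-P\xi\big]=0.$$

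By continuity, these identities also hold when $P_0$ is constant. Both forms are thus closed.

Since $d\xi=0$, the derivative of the second form is $dP\wedge(u^{*\prime}-e)^Td\delta$. Hence $u^{*\prime}-e$ is parallel to $\mathbf 1$. Its entries sum to zero, so $e=u^{*\prime}$. The equation $d\xi=0$ now reads $\nabla_\delta(1/\gamma)=u^{*\prime\prime}(P)$, which gives (17).

If the controller uses the signals $\mu$, then the derivative of $\gamma$ vanishes along the kernel of $\partial_\delta\mu$. Fix any $\delta\in\mathcal D$. Every vector $u^{*\prime\prime}(P)$ is orthogonal to that kernel, whose codimension in $\mathbf 1^\perp$ is at most $q$. Equation (16) gives $q\ge d-1$. ∎

**Corollary 1 (Necessity of scaled gradients).** *Suppose that an oscillation-free controller satisfies Assumption 3, uses no angle signals, and implements the economic dispatch for strictly convex, differentiable costs. Then there are constants $\zeta_i>0$ and $u_i^\circ$, and a strictly convex $C_o$, such that on the dispatched range*

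$$C_i'(u_i)=C_o'\big(\zeta_i(u_i-u_i^\circ)\big).$$

*If $0\in\mathcal I$ and $u^*(0)=0$, this is (4).*

*Proof.* Theorem 3 gives $u^{*\prime\prime}=0$. Each $u_i^*$ is strictly increasing, so $u_i^*(P)=u_i^\circ+P/\zeta_i$ with $\zeta_i>0$. Let $C_o'(P)$ be the common marginal cost at demand $P$. ∎

Within this class, neither a lower gain nor additional stable dynamics can enlarge the set of costs. This is consistent with [6], where the gain is chosen after the network.

### B. A Controller with the Fewest Angle Signals

The necessary condition (17) is also a design. Suppose that $u^*$ is smooth. Fix $\Theta>0$ and a smooth function $R>\Theta\|u^{*\prime\prime}\|_2$ on $\mathcal I$. On $\mathcal Z=\{\|\delta\|_2<\Theta\}\times\mathcal I$, consider

$$\big(R(x)+u^{*\prime\prime}(x)^T\delta\big)\dot x=-u^{*\prime}(x)^T\omega,\qquad u=u^*(x). \tag{19}$$

**Theorem 4 (Tightness).** *The controller (19) satisfies Assumption 3, uses $d-1$ angle signals, and is oscillation-free even for $\underline A=0$. The solutions in Theorem 2(c) satisfy $u\to u^*(P)$. Every equilibrium with $\omega=0$, $\|\delta\|_2<\Theta$, and line angles in $(-\pi/2,\pi/2)$ is asymptotically stable modulo a common rotation.*

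*Proof.* Assumption 3 holds with $x^*=P$. The controller needs only the projection of $\delta$ onto the span in (16). Define

$$S_P=\int_P^x(\tau-P)\big(R(\tau)+u^{*\prime\prime}(\tau)^T\delta\big)d\tau,$$

which is positive unless $x=P$. Integration by parts gives

$$\nabla_\delta S_P=(x-P)u^{*\prime}(x)-(u-u^*(P)).$$

This vector is orthogonal to $\mathbf 1$. Hence

$$\dot S_P=-(x-P)u^{*\prime}(x)^T\omega+(\nabla_\delta S_P)^T\omega=-(u-u^*(P))^T\omega .$$

By Theorem 2, the controller is oscillation-free, and $x=\mathbf 1^Tu\to P$ along the stated solutions.

At the stated equilibria, (15) has a strict local minimum modulo rotation, so nearby solutions stay nearby. The proof of Theorem 2 shows that the power mismatch at every bus tends to zero. The angle differences therefore converge to the locally unique power flow solution. ∎

Let $\Gamma$ be the inverse of an antiderivative of $R$. Integrating (19) gives

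$$x=\Gamma\big(\text{const}-u^{*\prime}(x)^T\theta\big).$$

The remaining freedom is thus a monotone policy, which can be learned as in [1].

### C. A Distributed Controller

The controller (19) is centralized. A distributed design results from storing the two terms of the DAI integral separately.

Suppose that $0<\underline c\le C_i''\le\bar c$ on $\mathbb R$. Put $\varphi_i=(C_i')^{-1}$, and suppose that $H_i=C_i''\circ\varphi_i$ has Lipschitz constant $c_3$. Let the common policy $\Gamma$ be an increasing Lipschitz bijection of $\mathbb R$. Consider

$$\begin{aligned}\dot s_i&=-\omega_i, & \dot y_i&=-\sum_jQ_{ij}(\lambda_i-\lambda_j),\\ \lambda_i&=\Gamma\big(s_i+H_i(\lambda_i)y_i\big), & u_i&=\varphi_i(\lambda_i).\end{aligned} \tag{20}$$

The scalar equation for $\lambda_i$ is a contraction when $c_3|y_i|\operatorname{Lip}(\Gamma)<1$. On that domain, $\lambda_i$ is a locally Lipschitz function of $(s_i,y_i)$.

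Each bus measures its own frequency and transmits its marginal cost, as in (3). The differences $s_i-s_j$ record changes in angle differences, and so supply the angle signals. For quadratic costs $c_iu_i^2/2$, we have $c_3=0$, and $s_i+c_iy_i$ obeys the usual DAI equation.

**Theorem 5 (Distributed dispatch).** *Let $n\ge2$ and $\Theta>0$. There is $Y>0$, depending only on $n,\Theta,\underline c,\bar c$, with the following property. Suppose that $c_3Y\operatorname{Lip}(\Gamma)<1$. On any network, with any demand $P$ and any connected undirected communication graph, consider a solution of (1) and (20) such that $y(0)=0$, angle differences are bounded, and $|s_i-s_j|\le\Theta$ at all times. Then $|y_i|\le Y$, all frequencies tend to zero, and $u$ tends to the economic dispatch $u^*(P)$.*

If the $s_i$ start equal, the condition on $s$ says that angle differences between controlled buses stay within $\Theta$ of their initial values. The following lemma supplies $Y$.

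**Lemma 4 (Bounded consensus state).** *There is $Y=Y(n,\Theta,\underline c,\bar c)$ such that solutions of (20) with $y(0)=0$ satisfy $|y_i|\le Y$ for as long as $|s_i-s_j|\le\Theta$ for all $i,j$.*

*Proof.* See Appendix D.

*Proof of Theorem 5.* By Lemma 4, the solution stays in the domain of the controller. Let $\lambda^*$ be the optimal marginal cost, and define

$$S_i(s_i,y_i)=\max_{\lambda\in\mathbb R}\int_{\lambda^*}^{\lambda}\frac{s_i+H_i(\tau)y_i-\Gamma^{-1}(\tau)}{H_i(\tau)}\,d\tau\ \ge0. \tag{21}$$

The numerator is strictly decreasing in $\tau$ and vanishes at $\lambda_i$. Thus $\lambda_i$ is the unique maximizer. The function $S_i$ is a maximum of affine functions with a continuous maximizer, so it is $C^1$. Since $\varphi_i'=1/H_i$, its gradient is $(u_i-u_i^*,\lambda_i-\lambda^*)$. Consequently,

$$\sum_i\dot S_i=-(u-u^*)^T\omega-\lambda^TL_Q\lambda .$$

With $S_P=\sum_iS_i$, the function (15) satisfies

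$$\dot W=-\sum_j\alpha_j\omega_j^2-\lambda^TL_Q\lambda .$$

Since angle differences are bounded, each $S_i$ is bounded. Testing (21) at $\lambda^*\pm1$ shows that $s_i$ is bounded. Barbalat's lemma now applies as in Theorem 2 and gives $\omega_j\to0$, $L_Q\lambda\to0$, and $\mathbf 1^Tu\to P$. Every limit point of $u$ meets the demand at equal marginal costs, and therefore equals $u^*(P)$. ∎

The slope bound involves no inertia, damping, or susceptance. Our estimate of $Y$ is conservative and can grow exponentially with $n$.

## V. An Illustration

Take two controlled buses with $C_1=u_1^2/2$ and $C_2=u_2^4/4$, and positive demand. The theory of [1] covers either type of cost alone, but not their combination. The economic dispatch is $u=(v^3,v)$ with $P=v^3+v$ and $v>0$, so $d=2$.

A natural controller weights each frequency by the marginal participation of its bus:

$$\dot v=-(3v^2\omega_1+\omega_2),\qquad u=(v^3,v). \tag{22}$$

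Its linearization at every rest state is a passive integrator. Hence small-signal analysis finds no instability on any network with line angles in $(-\pi/2,\pi/2)$. Nevertheless, Theorem 3 shows that (22) is not oscillation-free.

The surplus can be computed directly. Put $\Delta=\theta_1-\theta_2$, and slowly traverse a rectangle in $(v,\Delta)$. Increase $\Delta$ by $b>0$ at $v=1$, decrease it by $b$ at $v=2$, and spend most of the period resting at $v=1$. The triples $(P,u_1,e_1)$ on these two sides are $(2,1,3/4)$ and $(10,8,12/13)$. As $\hat P\to2$, the integral in (18) tends to

$$b\Big[1-\Big(8-8\cdot\frac{12}{13}\Big)\Big]=\frac{5b}{13}>0.$$

One angle signal removes this surplus. The controller

$$\Big(1+\frac{6v\Delta}{1+3v^2}\Big)\dot v=-(3v^2\omega_1+\omega_2)$$

is (19) written in the coordinate $v$. Since $6v/(1+3v^2)\le\sqrt3$, Theorem 4 applies on $|\Delta|<1/2$.

More generally, the costs $C_i=u_i^{2i}/(2i)$ give $u_i^*=\lambda^{1/(2i-1)}$ at price $\lambda>0$. These functions and the constant function are linearly independent. Thus $d=n$, and a controller in the class of Theorem 3 needs $n-1$ angle signals.

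## VI. Conclusions

For controllable controllers of the form (2), energy functions exactly characterize freedom from oscillation on all lossless networks. For smooth controllers with one integrator and otherwise stable dynamics, the same requirement fixes the slow dynamics up to one function. It also sets the number of angle signals needed for economic dispatch, under a bounded angle spread, at $d-1$. The scaled-gradient condition of RL-DAI is, up to a shift, the case in which no angle signal is needed.

The necessity results concern worst-case networks. We do not bound their size, their inertias, or the frequency excursions at their uncontrolled buses, and we do not prove that their oscillations are attracting. It remains open how much can be gained from bounds on these quantities, and what the corresponding theory is for lossy networks.

## Appendix

### A. Proof of Lemma 1

Replace $\sin$ in (6) by the function $\mathsf s$ of Step 6. The difference $\tilde y$ of two solutions with the same end data satisfies

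$$\eta\frac d{dt}\sum_j\tilde y_j^2\le-\sum_{j=1}^N(\tilde y_j-\tilde y_{j-1})^2,\qquad \tilde y_0=\tilde y_N=0.$$

The period map is therefore a contraction, uniformly in the end data. There is a unique periodic solution, which is globally attracting and continuous in the data.

The system is cooperative, so ordered end data give ordered periodic solutions. Adding a constant to both end angles adds it to the solution. Shifting time by $\tau$ changes the end data by at most $V'|\tau|$. Comparison thus gives $|y_j(t+\tau)-y_j(t)|\le V'|\tau|$.

By the equation, the values $\mathsf s(y_j-y_{j-1})$ differ from each other by at most $N\eta V'$. The average $(y_N-y_0)/N$ lies between the smallest and largest line angles, which gives the flow estimate. Since $\mathsf s'\ge1/2$, every line angle is within $2N\eta V'<\varepsilon/2$ of this average. All line angles therefore lie in $(-\varepsilon,\varepsilon)$, where $\mathsf s=\sin$. ∎

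### B. Proof of Lemma 2

Both sides of (7) have zero mean. Write the first harmonic of $g_l$ as $a_0\operatorname{Re}[\hat g_le^{\mathrm i(t-\chi_l)}]$, and put $\chi_{lk}=\chi_l-\chi_k$. The first harmonic of (7) is

$$-M_l+\mathrm i\alpha_0+\sum_kK_{lk}(1-e^{\mathrm i\chi_{lk}})=\hat g_l .$$

Set $\alpha_0=L^{-1}\sum_l\operatorname{Im}\hat g_l$ and $K_{lk}=K+(\tau_l-\tau_k)\sin\chi_{lk}$, which is symmetric in $l,k$. Since $\sum_k\sin\chi_{lk}=0$, the imaginary part becomes

$$\sum_k(\tau_l-\tau_k)\sin^2\chi_{lk}=\alpha_0-\operatorname{Im}\hat g_l .$$

This is a Laplacian system on a graph that is connected because $\sin(2\pi/L)\ne0$. Its right side sums to zero. It has a unique zero-sum solution, which is linear in $g$ and independent of $K$. The real part then defines $M_l=KL+O(1)$.

For a harmonic of order $|j|\ge2$, the matrix on the left side of (7) is

$$KL\big(-j^2I+I-\mathbf 1\mathbf 1^T/L\big)+O(j^2).$$

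For large $K$, its inverse is $O(1/(Kj^2))$, uniformly in $j$ and $g$. These inverses define $\tilde\psi\in H^2$. Parseval's identity and the Cauchy–Schwarz inequality give $\|\tilde\psi\|_{C^1}=O(1/K)$, with tails that are small uniformly in $g$. Continuity in $g$ follows. Finally, (7) shows that $\psi\in C^2$. ∎

### C. Proof of Lemma 3

Use local coordinates $x=x^*(P,\delta)+X(P,\delta)y$, where the columns of $X$ form a smooth basis of the range of $\partial_xf$. Taylor expansion gives

$$\dot P=-\gamma e^T\omega+O(|y|^2+|\omega|^2),\qquad \dot y=H(P,\delta)y+O(|\omega|+|y|^2),$$

with $H$ Hurwitz. Take the neighborhood so small that the matrices $H$ share a strict quadratic Lyapunov function. If $r=1$, the coordinate $y$ is absent.

Let $\tau=\epsilon t$ and $\omega=\epsilon\delta_0'(\tau)+\varpi\mathbf 1$, so that $\delta=\delta_0(\tau)$. Since $\gamma\ne0$, the implicit function theorem gives a smooth $\varpi(\tau,y,\epsilon)$ that keeps $P=P_0(\tau)$. It satisfies

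$$\varpi=-\epsilon\big(P_0'/\gamma+e^T\delta_0'\big)+O(\epsilon^2+|y|^2).$$

The remaining equation is $\dot y=Hy+O(\epsilon+|y|^2)$, with Jacobian $H+O(\epsilon+|y|)$. For small $\epsilon$, an ellipsoid of radius $O(\epsilon)$ is invariant, and the period map contracts it. Its fixed point gives a cycle of period $1/\epsilon$.

To check regularity, replace $P_0(\tau)$ by $P_0(\tau)+c_1\tau$, and perturb $y(0)$ by $c_2$. The inputs remain balanced. The derivative of the endpoint mismatch in $(P,y)$ with respect to $(c_1,c_2)$ is block triangular. Its diagonal blocks are $1$ and $\Phi-I$, where $\Phi$ is the derivative of the contracting period map. It is therefore invertible, and remains so in the coordinates $x$. The inverse function theorem gives the required family.

On this cycle, $u=u^*(P_0)+O(\epsilon)$ and $\omega=O(\epsilon)$. Hence $\bar P\to\hat P$, and the damping contributes $O(\epsilon)$ to $w$. With $\bar u$ the mean output,

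$$w=\int_0^{1/\epsilon}(u-\bar u)^T\omega\,dt+O(\epsilon).$$

Substituting $\omega\,dt=d\delta-\mathbf 1\xi+O(\epsilon)\,d\tau$ gives (18). ∎

### D. Proof of Lemma 4

Choose $a_1>\dots>a_n$ with $a_{n+1-k}=-a_k$ and

$$Ha_k-H'a_{k+1}>\Theta\qquad\text{for all }H,H'\in[\underline c,\bar c].$$

Any sequence that grows fast enough away from its middle has this property. We have $\sum_iy_i=0$ at all times. We claim that every proper nonempty set $\mathcal S\subset\mathcal C$ satisfies

$$\sum_{i\in\mathcal S}y_i<a_1+\dots+a_{|\mathcal S|}. \tag{23}$$

This holds initially. Suppose that equality first occurs for a set $\mathcal S$ of size $k$. At that time, the weak inequalities hold for all sets, including $\emptyset$ and $\mathcal C$. Removing or adding one element shows that $y_i\ge a_k$ for $i\in\mathcal S$ and $y_j\le a_{k+1}$ for $j\notin\mathcal S$.

It follows that $s_i+H_iy_i>s_j+H_jy_j$, and hence $\lambda_i>\lambda_j$, for all such pairs. The communication graph is connected, so

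$$\frac d{dt}\sum_{i\in\mathcal S}y_i=-\sum_{i\in\mathcal S,\ j\notin\mathcal S}Q_{ij}(\lambda_i-\lambda_j)<0.$$

This contradicts a first equality. Applying (23) to singletons and their complements gives $|y_i|<a_1=:Y$. ∎
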